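\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}

\title{On Energy Balancing and Maximum Lifetime\\ in Arbitrary Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wireless Sensor Network (WSN) that gathers data by compressive sensing must activate, in every timeslot, enough sensors (cardinality constraint), all of which can reach a sink (connectivity constraint). Whether balancing the residual energy leads to a long lifetime under these constraints has been studied for sensors on a line, and was left open for other topologies. This paper answers the question for every directed communication graph. The rule analyzed grows the active set from the sink, always adding the adjacent sensor with the largest fraction of its battery left. With identical batteries, this rule achieves at least $50$\% of the maximum lifetime on every network, in the limit of large batteries. If the batteries differ by a factor $\rho$, it achieves the fraction $1/(1+\rho)$, and this is tight. In dense two-dimensional deployments the fraction tends to one. In contrast, maximizing the total residual energy of the active set can lose an unbounded factor in the plane. For batteries of any size, a polynomial-time rounding of one maximum flow approximates the lifetime within a factor $2$ for identical batteries and $\rho+O(\sqrt{\rho})$ in general, up to an additive term of the order of one battery. No factor below $\rho$ is possible unless P${}={}$NP.
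\end{abstract}

\section{Introduction}\label{sec:intro}

Wireless sensor networks (WSNs) often operate where batteries cannot be replaced. When the sensors are dense, their readings are correlated, and compressive sensing (CS) can recover the monitored field from $M$ of the $N$ sensors. The other sensors may sleep, provided that the active ones can relay their data to a sink. The lifetime of the network then depends on how the active set is rotated.

A common principle for this rotation is energy balancing, which gives preference to the sensors that have more energy left. Du, Gkatzikis, Fischione and Xiao~\cite{du} asked whether this principle is aligned with lifetime maximization. They considered sensors on a line with a common range, and the rule that maximizes the total normalized residual energy of the active set. For that setting they reported a $50$\% guarantee, and optimality in the limit of large batteries. They posed two problems: to relate energy balancing to lifetime in more general networks, such as two-dimensional ones, and to obtain good schedules by rounding a relaxed maximum flow.

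In this paper, we address both problems with no assumption on the topology. The main obstacle is that every sensor plays two roles. It is a measurement that counts toward $M$, and it is a relay on which other sensors depend. A rule that sees only the batteries may spend scarce relays as ordinary measurements. We show that the rule of~\cite{du} does so in the plane, whereas a simpler balancing rule corrects itself in every network.

Let $\rho$ be the ratio of the largest to the smallest battery. We prove the following results.
\begin{itemize}
\item On every directed network, repeatedly adding the adjacent sensor with the highest normalized residual energy achieves at least $1/(1+\rho)$ of the maximum lifetime, in the limit of large batteries (Theorem~\ref{thm:main}). For identical batteries this is $50$\%, regardless of $N$, $M$, the ranges and the obstacles. The constant is tight for every integer $\rho$ (Proposition~\ref{prop:tight}).
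\item In dense two-dimensional deployments with $1\ll M\ll N$, the same rule is asymptotically optimal (Theorem~\ref{thm:dense} and Corollary~\ref{cor:plane}). On the other hand, there are planar deployments with identical batteries in which the total-energy rule achieves only an $O(M^{-1/4})$ fraction of the optimum (Proposition~\ref{prop:sum}).
\item For batteries of any size, one maximum flow can be rounded to a schedule in polynomial time. Up to an additive term, the loss is a factor $2$ for identical batteries and $\rho+O(\sqrt\rho)$ in general (Theorem~\ref{thm:round}). Any factor below $\rho$ is NP-hard (Theorem~\ref{thm:hard}). Thus the best polynomial-time factor is $(1+o(1))\rho$, unless P${}={}$NP.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:problem} states the problem and the balancing rule, and Section~\ref{sec:analysis} contains the performance analysis. Section~\ref{sec:eval} evaluates both balancing rules on worst-case networks. Section~\ref{sec:conclusion} concludes the paper.

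\section{Related Work}\label{sec:related}

\subsection{Lifetime maximization by energy balancing}

When energy consumption is proportional to the forwarded traffic, lifetime maximization is a linear flow problem~\cite{chang}. In a slice model of this kind, it coincides with energy balancing~\cite{jarry}. With CS, an active sensor spends the same energy however many readings it aggregates, so these results do not apply. The closest work is~\cite{du}, from which we take the energy model, the two constraints and the large-battery limit. Our proofs do not use its theorems.

Growing a tree by the best adjacent vertex goes back to Prim~\cite{prim}, and heuristics that build data gathering trees from residual energies are well established~\cite{liang}. Our contribution is the guarantee, not the greedy idea. To pass from one timeslot to the whole lifetime, we follow the local pooling method developed for longest-queue-first scheduling~\cite{dimakis,joo}. That method needs suitable weights on every set of most heavily loaded nodes. The new step is to obtain such weights in every graph, from the points at which the paths of a maximum flow last visit the set.

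\subsection{Packing connected sets of nodes}

A schedule is a packing of connected sets under vertex capacities. The standard approach to fractional packing puts prices on the vertices and repeatedly finds a cheap feasible set~\cite{carr,garg}. Here that subproblem is the node-weighted quota tree problem, which has an $O(\log N)$ approximation in undirected graphs~\cite{moss,konemann}. It contains set cover, so using it as a black box cannot give a constant factor on general graphs. The related packing of connected dominating sets in~\cite{ene} also loses a logarithmic factor on general graphs. Our factors are independent of $N$ and $M$, and hold in directed graphs.

The Gy\H{o}ri--Lov\'asz theorem, recently made algorithmic~\cite{haji}, gives disjoint connected sets of prescribed sizes. It requires a connectivity hypothesis that our networks need not satisfy. Chen et al.~\cite{chen} round a splittable flow to a confluent flow that serves a third of the demand, and a weaker constant for identical batteries can be extracted from their result. Our rounding algorithm uses their node aggregation and sawtooth cycles. It adds a stopping rule and an accounting that give the factors above.

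\section{Problem Formulation and Preliminaries}\label{sec:problem}

The network has a set $\mathcal V$ of $N$ sensors and a grid-powered sink $s$. Several sinks that report to a common monitoring center are identified with the single vertex $s$. The communication graph $\mathcal G$ has an arc $\langle u,v\rangle$ if $u$ can receive from $v$. Paths are therefore read outward from the sink. We call the links \emph{symmetric} if the reverse of every arc is also an arc.

An active sensor spends one unit of energy per timeslot, and a sleeping sensor spends none. The battery of $v$ is a positive integer $E_v$, and $E(X)=\sum_{v\in X}E_v$. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]\small\centering
\caption{Major notations}\label{tab:notation}
\begin{tabular}{|c|l|}
\hline symbols & meanings\\
\hline $M$ & required number of active sensors\\
\hline $E_{\min},E_{\max}$ & smallest and largest battery\\
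\hline $\rho$ & the ratio $E_{\max}/E_{\min}$\\
\hline $\eta$ & integer factor applied to all batteries\\
\hline $p_v$ & fraction of the battery of $v$ that is left\\
\hline $T_{\max}$ & maximum lifetime\\
\hline $\bar T$ & flow bound on the lifetime\\
\hline $T_B$ & lifetime under Algorithm~\ref{alg:balance}\\
\hline $T_\Sigma$ & lifetime under the total-energy rule\\
\hline $T_R$ & lifetime obtained by rounding\\
\hline
\end{tabular}
\end{table}

\begin{assumption}\label{as:reach}
Every sensor is reachable from $s$, and $1\le M\le N$.
\end{assumption}
\begin{remark}
This loses no generality. Unreachable sensors can be deleted, and if fewer than $M$ sensors remain, the lifetime is zero.
\end{remark}

\subsection{Lifetime maximization problem}

\begin{definition}
\textbf{(Feasible Profile)} A set $A\subseteq\mathcal V$ satisfies the \emph{connectivity constraint} if each of its sensors is reachable from $s$ within $A\cup\{s\}$. It satisfies the \emph{cardinality constraint} if $|A|\ge M$. It is a \emph{feasible profile} if it satisfies both.
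\end{definition}

A \emph{schedule} of lifetime $T$ is a sequence of $T$ feasible profiles in which each sensor $v$ occurs at most $E_v$ times. The maximum lifetime is $T_{\max}$. We write $T_{\max}(\eta)$ when every $E_v$ is replaced by $\eta E_v$. By removing leaves of a tree rooted at $s$, any feasible profile can be reduced to one with exactly $M$ sensors.

\subsection{Energy balancing rules}

Let $p_v$ be the residual energy of $v$ at the start of a timeslot, divided by its initial energy. The rule of~\cite{du}, carried over to this model, maximizes $\sum_{v\in A}p_v$ over the feasible profiles that consist of exactly $M$ non-exhausted sensors. We call it the \emph{total-energy rule}.

\begin{algorithm}[t]\small
\caption{Highest residual energy first (one timeslot)}\label{alg:balance}
\begin{algorithmic}[1]
\REQUIRE $\mathcal G$, $M$, and the normalized residual energies $p_v$.
\ENSURE The set $A$ of sensors to activate.
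\STATE $A\leftarrow\emptyset$
\WHILE{$|A|<M$}
\STATE Among the sensors outside $A$ that are entered by an arc from $A\cup\{s\}$, choose $v$ with the largest $p_v$
\IF{$p_v=0$}
\STATE Stop: the network has expired
\ENDIF
\STATE $A\leftarrow A\cup\{v\}$
\ENDWHILE
\RETURN $A$
\end{algorithmic}
\end{algorithm}

We study Algorithm~\ref{alg:balance} instead. It inspects only the neighbours of the sink and of the sensors that it wakes. A candidate exists in Line~3 by Assumption~\ref{as:reach}. The algorithm stops only if the non-exhausted sensors contain no feasible profile. Ties may be broken arbitrarily, and $T_B(\eta)$ denotes the \emph{shortest} lifetime that the algorithm can produce with batteries $\eta E_v$.

\section{Performance Analysis}\label{sec:analysis}

We first bound the lifetime by a maximum flow. We then compare Algorithm~\ref{alg:balance} with this bound, round the flow to a schedule, and show that the dependence on $\rho$ is unavoidable.

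\subsection{Lifetime bound from a maximum flow problem}

Give a weight $y_P\ge0$ to each simple path $P$ from $s$ to a sensor, and consider
\begin{subequations}\label{eq:flow}
\begin{align}
F=\max_{y\ge0}\quad&\sum_P y_P\\
\text{s.t.}\quad&\sum_{P\text{ ends at }v}y_P\le E_v,\quad\forall v\in\mathcal V,\label{eq:end}\\
&\sum_{P:\,v\text{ internal to }P}y_P\le ME_v,\quad\forall v\in\mathcal V.\label{eq:through}
\end{align}
\end{subequations}
Constraint~\eqref{eq:end} limits the use of $v$ as a measurement, and Constraint~\eqref{eq:through} limits its use as a relay. Put $\bar T=F/M$. For $X\subseteq\mathcal V$, let $R(X)$ be the set of sensors reachable from $s$ by a path with no internal vertex in $X$.

\begin{theorem}\label{thm:bound}
We have $T_{\max}(\eta)\le\eta\bar T$. The bound is obtained from one maximum flow computation, and
\[
\bar T=\min_{X\subseteq\mathcal V}\Big\{E(X)+\frac{E(R(X))}{M}\Big\}.
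\]
\end{theorem}
\begin{IEEEproof}
Take a schedule of lifetime $T$ whose profiles have exactly $M$ sensors. In each timeslot, send $1/\eta$ from $s$ to each active sensor along a path of active sensors. This satisfies~\eqref{eq:end} and~\eqref{eq:through}, so $MT/\eta\le F$.

Split each sensor $v$ into an arc $\langle v^{\rm in},v^{\rm out}\rangle$ of capacity $ME_v$. Join $v^{\rm in}$ to a new terminal by an arc of capacity $E_v$, and give the original arcs infinite capacity. Problem~\eqref{eq:flow} is the maximum flow problem in this network. If a finite cut contains the splitting arcs of exactly the sensors in $X$, it must contain the terminal arcs of $R(X)$, and these arcs suffice. The max-flow min-cut theorem gives the formula.
\end{IEEEproof}

\subsection{Performance analysis of Algorithm~\ref{alg:balance}}

Call a nonempty set $W\subseteq\mathcal V$ a \emph{bottom set} in a timeslot if $p_u<p_v$ for all $u\in W$ and $v\in\mathcal V\setminus W$. The analysis uses only the following property of the algorithm.

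\begin{lemma}\label{lem:flood}
Suppose that $W$ is a bottom set and that Algorithm~\ref{alg:balance} returns a profile $A$ that meets $W$. Let $z$ be the last sensor of $W$ added to $A$. Let $a=s$ or $a\in(A\cap W)\setminus\{z\}$. If a path starts at $a$ and all its later vertices lie in $\mathcal V\setminus W$, then all those vertices belong to $A$.
\end{lemma}
\begin{IEEEproof}
When $z$ is chosen, $a$ already belongs to $A\cup\{s\}$. If some vertex of the path has not yet been chosen, the first such vertex is a candidate in Line~3. It lies outside $W$, so it would be preferred to $z$, a contradiction.
\end{IEEEproof}

\begin{definition}
\textbf{(Pooling Rate)} A number $\beta>0$ is a \emph{pooling rate} if, for every nonempty $W\subseteq\mathcal V$, there is a probability vector $\pi$ on $W$ such that
\begin{equation}\label{eq:pool}
\sum_{v\in A\cap W}\frac{\pi_v}{E_v}\le\beta
\end{equation}
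for every profile $A$ that Algorithm~\ref{alg:balance} can return while $W$ is a bottom set. The vector $\pi$ may depend on $W$, but not on $A$, $\eta$ or the residual energies.
\end{definition}

\begin{lemma}\label{lem:fluid}
If $\beta$ is a pooling rate, then $\liminf_{\eta\to\infty}T_B(\eta)/\eta\ge1/\beta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:fluid}.
\end{IEEEproof}

We can now prove the main result. The flow is used only in the proof, and the algorithm never computes it.

\begin{theorem}\label{thm:main}
For every network,
\[
\liminf_{\eta\to\infty}\frac{T_B(\eta)}{T_{\max}(\eta)}\ \ge\
\liminf_{\eta\to\infty}\frac{T_B(\eta)}{\eta\bar T}\ \ge\ \frac1{1+\rho}.
\]
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:bound} and Lemma~\ref{lem:fluid}, it suffices to show that $\beta=(1+\rho)M/F$ is a pooling rate. If $\beta\ge1/E_{\min}$, every $\pi$ satisfies~\eqref{eq:pool}. Assume therefore that $\beta<1/E_{\min}$.

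Fix $W$ and an optimal solution $y$ of Problem~\eqref{eq:flow}. Let $a(P)$ be the last vertex of $P$ that lies in $W$, and let $a(P)=s$ if there is none. Put
\[
w_a=\sum_{P:\,a(P)=a}y_P,\qquad a\in W\cup\{s\}.
\]
These weights sum to $F$. For convenience, set $E_s=E_{\min}$.

Let $A$ be returned while $W$ is a bottom set. If $A$ misses $W$, then~\eqref{eq:pool} holds for any $\pi$. Otherwise, let $z$ be as in Lemma~\ref{lem:flood}. We bound the sum of $y_P/E_{a(P)}$ over the paths with $a(P)\in(A\cap W)\cup\{s\}$. There are two kinds of such paths.
\begin{itemize}
\item The paths for which $a(P)=z$ and $z$ is internal contribute at most $ME_z/E_z=M$, by~\eqref{eq:through}.
\item Every other such path ends in $A$, either because it ends at $a(P)$ or by Lemma~\ref{lem:flood}. By~\eqref{eq:end}, these paths contribute at most $E(A)/E_{\min}\le\rho M$.
\end{itemize}
Hence
\begin{equation}\label{eq:key}
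\frac{w_s}{E_{\min}}+\sum_{a\in A\cap W}\frac{w_a}{E_a}\le(1+\rho)M=\beta F.
\end{equation}
If $w_s=F$, then~\eqref{eq:key} contradicts $\beta<1/E_{\min}$. In that case no such $A$ meets $W$, and any $\pi$ works. If $w_s<F$, then~\eqref{eq:key} gives
\[
\sum_{a\in A\cap W}\frac{w_a}{E_a}\le\beta(F-w_s).
\]
Thus $\pi_a=w_a/(F-w_s)$, $a\in W$, satisfies~\eqref{eq:pool}.
\end{IEEEproof}

\begin{remark}
For identical large batteries, Theorems~\ref{thm:bound} and~\ref{thm:main} show that one minimum cut determines the lifetime within a factor $2$. This factor is sharp. Attach $J\ge2$ disjoint paths of $M-1$ sensors to the sink, with $E_v=1$ and $M\ge2$. Then $\bar T=J(M-1)/M$. Every feasible profile uses at least two neighbours of the sink, so $T_{\max}(\eta)\le J\eta/2$.
\end{remark}

\begin{remark}\label{rem:two}
The model of~\cite{du} has two sinks and also requires the active sensors to join them to each other. On any graph with symmetric links, this requirement can be added at a small cost. Let $\varphi$ be the maximum flow between the two sinks under the vertex capacities $E_v$. The lifetime is then at most $\eta\min\{\varphi,\bar T\}$. Reserve $\lfloor\eta/(2+\rho)\rfloor E_v$ units of each battery for an integral flow, which supplies $\lfloor\eta/(2+\rho)\rfloor\varphi$ paths between the sinks. Run Algorithm~\ref{alg:balance} on the remaining energy, and add one path to each profile. By Theorem~\ref{thm:main}, the limiting ratio is at least $1/(2+\rho)$.
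\end{remark}

In well-connected networks the algorithm does much better. Suppose that the links are symmetric. Let $\alpha$ be the largest number of pairwise non-adjacent sensors. Let $\kappa$ be the least value of $E(X)$ over the sets $X\subseteq\mathcal V$ whose removal disconnects some remaining sensor from $s$, with $\kappa=\infty$ if there is no such set.

\begin{theorem}\label{thm:dense}
For every network with symmetric links,
\[
\liminf_{\eta\to\infty}\frac{T_B(\eta)}{\eta}\ge\min\Big\{\kappa,\ \frac{E(\mathcal V)}{M}-\alpha E_{\max}\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
Assume that the right side is positive, and let $\beta$ be its reciprocal. We show that $\beta$ is a pooling rate. Fix $W$ and consider the components of $\mathcal G-W$.

Suppose first that the component of $s$ contains at least $M$ sensors. By Lemma~\ref{lem:flood}, a returned profile that meets $W$ would contain all of them and also $z$. This is impossible since $|A|=M$, so any $\pi$ works.

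Suppose next that another component $U$ contains at least $M$ sensors. Its set of neighbours $X\subseteq W$ has $E(X)\ge\kappa$. A sensor of $A\cap X$ other than $z$ would force $U\subseteq A$, which is again impossible. Hence $|A\cap X|\le1$. Taking $\pi_v=E_v/E(X)$ on $X$ bounds the left side of~\eqref{eq:pool} by $1/\kappa\le\beta$.

Otherwise, every component contains fewer than $M$ sensors. At most $\alpha$ components contain a sensor, so $E(W)\ge E(\mathcal V)-\alpha ME_{\max}$. Taking $\pi_v=E_v/E(W)$ bounds the left side of~\eqref{eq:pool} by $M/E(W)\le\beta$. Lemma~\ref{lem:fluid} completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:plane}
Let the sensors and the sink lie in the unit square and have a common range $r$. Divide the square into $q^2$ equal square cells, where $q=\lceil\sqrt5/r\rceil$. If each cell contains at least $N/(2q^2)$ sensors and $M\ge2\rho q^2$, then
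\[
\liminf_{\eta\to\infty}\frac{T_B(\eta)}{T_{\max}(\eta)}\ge1-\frac{\rho q^2M}{N}.
\]
\end{corollary}
\begin{IEEEproof}
Nodes in the same cell, or in two cells with a common side, are adjacent. Thus $\alpha\le q^2$, and a disconnecting set must contain all sensors of some cell. Therefore
\[
\kappa\ge\frac{E_{\min}N}{2q^2}\ge\frac{E(\mathcal V)}{2\rho q^2}\ge\frac{E(\mathcal V)}{M}.
\]
Now apply Theorem~\ref{thm:dense}, together with $T_{\max}(\eta)\le\eta E(\mathcal V)/M$ and $E(\mathcal V)\ge NE_{\min}$.
\end{IEEEproof}

For fixed $r$, independent uniform positions satisfy the cell condition with probability tending to one as $N\to\infty$. Hence, for fixed $\rho$, the ratio tends to one throughout the CS regime $M\to\infty$, $M/N\to0$.

\subsection{Rounding the maximum flow}

The preceding results are limits in $\eta$. We now give a guarantee for batteries of any size.

Put $e=E_{\min}$ and $\sigma=\min\{\rho,2\}$. Form a graph $\mathcal G'$ with $c_v=\lfloor E_v/e\rfloor$ copies of each sensor $v$, in which each arc is repeated between all copies of its ends. Any family of disjoint sets of copies can be activated for $e$ timeslots each without exceeding a battery.

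Algorithm~\ref{alg:round} grows disjoint trees in $\mathcal G'$, one from each copy entered by an arc from $s$. A tree is \emph{open} while it may still grow, and it then acts as a single source of flow. A copy that lies in no tree is \emph{free}. A sensor is \emph{owned} by the first tree that receives one of its copies, with ties among the initial trees broken arbitrarily.

\begin{algorithm}[t]\small
\caption{Growing trees along the flow}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE An optimal flow for Problem~\eqref{eq:flow}, and an integer $K\ge1$.
\ENSURE Disjoint trees of $\mathcal G'$, each attached to $s$.
\STATE Divide the flow by $e$ and spread it evenly over the copies
\STATE Make each copy entered by an arc from $s$ an open tree
\WHILE{some tree is open}
\IF{an open tree owns $K$ sensors or sends no flow}
\STATE Cancel the flow that it sends, and close it
\ELSIF{a positive arc $\langle B,z\rangle$ from an open tree $B$ is the only positive arc leaving $B$, or the only one entering $z$}
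\STATE Cancel the flow entering $z$, and add $z$ to $B$ together with its outgoing flow
\ELSE
\STATE Push flow around a sawtooth cycle (Appendix~\ref{app:round}) until an arc becomes empty
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} runs in time polynomial in $N$, $\rho$ and $\log E_{\max}$. Every tree satisfies the connectivity constraint and owns at most $K$ sensors. If $S$ sensors are owned in total and $n_f$ trees own exactly $K$ sensors, then
\begin{equation}\label{eq:account}
F/e\le\rho S+\sigma Mn_f.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:round}.
\end{IEEEproof}

\begin{theorem}\label{thm:round}
For every network and all integer batteries, one can compute, in time polynomial in $N$, $\rho$ and $\log E_{\max}$, a schedule (as a list of profiles with multiplicities) whose lifetime $T_R$ satisfies
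\begin{equation}\label{eq:r1}
T_{\max}\le\bar T<2\rho\,T_R+E_{\max}.
\end{equation}
If $\rho\ge2$, it also satisfies
\begin{equation}\label{eq:r2}
T_{\max}\le\bar T<(\sqrt\rho+\sqrt2)^2\,T_R+2E_{\max}.
\end{equation}
In particular, if all $E_v=1$, then $T_R\ge T_{\max}/2$.
\end{theorem}
\begin{IEEEproof}
Trees that together own at least $M$ sensors give a feasible profile, because each tree is attached to the sink and no sensor has two owners. Thus $h$ disjoint groups of this kind give the lifetime $eh$.

For~\eqref{eq:r1}, take $K=M$. Each tree that owns $M$ sensors forms a group by itself. Collect the other trees one at a time, completing a group as soon as it owns at least $M$ sensors. Each of these groups owns fewer than $2M$ sensors, and fewer than $M$ owned sensors are left over. By~\eqref{eq:account} and $\sigma\le\rho$,
\begin{align*}
F/e&<(\rho+\sigma)Mn_f+2\rho M(h-n_f)+\rho M\\
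&\le2\rho Mh+\rho M.
\end{align*}
Multiplying by $e/M$ gives~\eqref{eq:r1}. For unit batteries it reads $T_{\max}<2T_R+1$, and both lifetimes are integers.

For~\eqref{eq:r2}, take $K=\lceil M\sqrt{2/\rho}\,\rceil$ and collect all trees one at a time in the same way. Each group owns at most $M+K-1\le M(1+\sqrt{2/\rho})$ sensors. Since $n_f\le S/K$,
\begin{align*}
F/e&\le(\rho+\sqrt{2\rho})\,S\\
&<(\rho+\sqrt{2\rho})\big(hM(1+\sqrt{2/\rho})+M\big)\\
&\le(\sqrt\rho+\sqrt2)^2Mh+2\rho M.
\end{align*}
This gives~\eqref{eq:r2}. We return the better of the two schedules.
\end{IEEEproof}

\subsection{Limits of polynomial-time scheduling}

\begin{theorem}\label{thm:hard}
The following hold even for symmetric links.
\begin{enumerate}
\item For unit batteries, no polynomial-time algorithm always achieves more than $T_{\max}/2$, unless P${}={}$NP.
\item Fix integers $\rho\ge2$ and $J,\eta\ge1$, and fix $\varepsilon>0$. For networks with batteries in $\{\eta,\rho\eta\}$, it is NP-hard to distinguish $T_{\max}\ge\rho J\eta$ from $T_{\max}\le(1+\varepsilon)J\eta$.
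\end{enumerate}
\end{theorem}
\begin{IEEEproof}
It is NP-complete to decide whether a connected graph on $2M$ vertices can be partitioned into two connected sets of size $M$~\cite{dyer}. For each pair of distinct vertices, attach a sink to that pair and give every vertex a unit battery. Two disjoint feasible profiles must each contain exactly one vertex of the pair, so they form such a partition. Conversely, such a partition gives lifetime $2$ for some pair. An algorithm with ratio above $1/2$ would then return lifetime $2$. This proves the first statement. The second is proved in Appendix~\ref{app:hard}.
\end{IEEEproof}

\begin{remark}
Take $\varepsilon$ small and $J$ large in the second statement. It follows that, for any constants $c<\rho$ and $C$, no polynomial-time algorithm guarantees a lifetime $T$ with $T_{\max}\le cT+CE_{\max}$, unless P${}={}$NP. Thus the leading term of~\eqref{eq:r2} is optimal, even with the additive term allowed and even for large batteries.
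\end{remark}

\section{Worst-Case Evaluations}\label{sec:eval}

We evaluate the two balancing rules analytically on two families of networks. The first shows that Theorem~\ref{thm:main} cannot be improved.

\begin{proposition}\label{prop:tight}
For all integers $\rho,g\ge1$, there is a network with symmetric links and battery ratio $\rho$ such that, for all $\eta$,
\[
\frac{T_B(\eta)}{T_{\max}(\eta)}\le\frac{g+1}{g+1+\rho g}.
\]
The right side tends to $1/(1+\rho)$ as $g\to\infty$.
\end{proposition}
\begin{IEEEproof}
Let $M=g(g+1)\rho+1$. A \emph{cluster} has $\rho$ gates of battery $1$, adjacent to the sink, and $g\rho$ inner sensors of battery $\rho$, adjacent to all its gates. A \emph{star} has a center adjacent to the sink and $M-1$ leaves, all of battery $1$. Take $g(g+1)$ clusters and $g+1$ stars.

Each star supports $\eta$ timeslots. Any $g+1$ clusters support $\rho\eta$ timeslots, by activating all their inner sensors and one gate per cluster, since $(g+1)(g\rho+1)\ge M$. Hence $T_{\max}(\eta)\ge(g+1+\rho g)\eta$.

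Algorithm~\ref{alg:balance} may instead proceed in rounds of $g+1$ timeslots. In each timeslot it takes $g$ whole clusters and then one center, none of them used earlier in the round. Within a cluster it takes one gate, then the inner sensors, and then the other gates. These choices obey Line~3. Indeed, all gates and centers not yet used in the round are tied, the used ones have smaller $p_v$, and the inner sensors of an unused cluster have $p_v$ at least as large. After $\eta$ rounds every neighbour of the sink is exhausted, so $T_B(\eta)\le(g+1)\eta$.
\end{IEEEproof}

The second family shows that the total-energy rule has no constant guarantee in two dimensions.

\begin{proposition}\label{prop:sum}
For every $m\ge2$, there is a deployment in the plane with a common range, identical batteries $\eta$, $m+1$ sinks and $M=2m^4+2m+2$ such that, however ties are broken,
\[
T_{\max}(\eta)\ge m\eta\qquad\text{and}\qquad T_\Sigma(\eta)\le37\eta+6m^2.
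\]
\end{proposition}
\begin{IEEEproof}
Let the range be $1$, and let $H=m^3$. The \emph{row} consists of sensors at $(i,0)$ for $1\le i\le2m+1$. For $1\le j\le m$, the sensors at the integer points $(2j,y)$ with $1\le|y|\le H$ form an upper and a lower \emph{half-column}. So far there are $M-1$ sensors. Place sinks at $(0,0)$ and at each $(2j,-H-1)$. Place a \emph{reservoir} of $M^2$ co-located sensors at $(2m+2,0)$ and at each $(2j,H+1)$. The $m$ vertical lines give disjoint feasible profiles, so $T_{\max}(\eta)\ge m\eta$.

Every feasible profile reaches a reservoir. It therefore contains a row sensor, and it contains either the whole row or a whole half-column. In particular, no schedule is longer than $3m\eta$.

Call the total number of past activations of the sensors in a set its \emph{usage}. The rule chooses a profile of least usage. Consider the timeslots at whose start no row sensor is exhausted. The reservoir at $(2m+2,0)$ has usage at most $3m\eta M$. Its $M$ least used sensors thus have usage at most $3m\eta$ together, and less than $3m\eta/(M-1)<\eta$ each. With the row, they contain an available profile of usage at most $6m\eta$.

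A half-column that has been wholly activated $n$ times has usage at least $nH$. So each half-column is wholly activated at most $6m\eta/H+1$ times in this period. Consequently, at most $a=12\eta/m+2m$ of these timeslots omit part of the row.

When the first row sensor is exhausted, the whole row has therefore been activated between $\eta-a$ and $\eta$ times. Each row sensor has at most $a$ units left, and hence
\[
T_\Sigma(\eta)\le\eta+a+(2m+1)a\le\eta+3ma=37\eta+6m^2.
\]
\end{IEEEproof}

The total-energy rule keeps crossing the whole row, because the fresh sensors behind it outweigh the depleted relays. On the same deployment, Algorithm~\ref{alg:balance} lasts at least $(1/2-o(1))m\eta$ timeslots by Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

We studied lifetime maximization under connectivity and cardinality constraints on arbitrary communication graphs. For large batteries, waking the adjacent sensor with the highest normalized residual energy achieves the fraction $1/(1+\rho)$ of the maximum lifetime on every network, and almost all of it in dense planar deployments. Maximizing the total residual energy has no such worst-case guarantee. We also rounded a maximum flow to a schedule for batteries of any size, and showed that the resulting factor $(1+o(1))\rho$ is the best possible in polynomial time unless P${}={}$NP.

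Two questions remain. Theorems~\ref{thm:main} and~\ref{thm:dense} give no rate of convergence in $\eta$, and we do not know whether batteries of polynomial size suffice for Algorithm~\ref{alg:balance}. Also, for $\rho=1$ we proved the ratio $1/2$ to be optimal only for unit batteries, so a better polynomial-time ratio may exist for large identical ones.

\appendices

\section{Proof of Lemma~\ref{lem:fluid}}\label{app:fluid}

For a run of the algorithm, let $\ell_v(t)$ be the number of activations of $v$ in the first $t$ timeslots, divided by $E_v$. Interpolate linearly between integer times. After $t$ timeslots, $p_v=1-\ell_v(t)/\eta$.

Suppose that the lemma fails. Then there are $\beta'>\beta$, a sequence $\eta_n\to\infty$, and runs with lifetimes $T_n\le\eta_n/\beta'$. A run ends only when some sensor is exhausted. Hence $\max_v\ell^n_v(T_n)=\eta_n$ and $T_n\ge\eta_n\to\infty$, where $\ell^n$ refers to the $n$th run. The functions
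\[
x^n_v(\tau)=\ell^n_v(\tau T_n)/T_n,\qquad0\le\tau\le1,
\]
are $1$-Lipschitz and vanish at $0$. By the Arzel\`a--Ascoli theorem, along a subsequence they converge uniformly to Lipschitz functions $x_v$. The function $Z=\max_vx_v$ is Lipschitz, with $Z(0)=0$ and $Z(1)\ge\beta'$.

At almost every $\tau\in(0,1)$, the function $Z$ and all $x_v$ are differentiable. Fix such a $\tau$, and let $W=\{v:x_v(\tau)=Z(\tau)\}$. For $v\in W$, the nonnegative function $Z-x_v$ vanishes at $\tau$, so $x_v'(\tau)=Z'(\tau)$.

On a neighbourhood of $\tau$, all differences $x_u-x_v$ with $u\in W$ and $v\notin W$ are bounded below by a positive constant. So for small $h>0$ and all large $n$, the set $W$ is a bottom set in every timeslot of run $n$ that overlaps $[\tau T_n,(\tau+h)T_n]$. Let $\pi$ be the probability vector for $W$. By~\eqref{eq:pool}, the function $\sum_{v\in W}\pi_vx^n_v$ has slope at most $\beta$ on $[\tau,\tau+h]$. Letting $n\to\infty$ and then $h\to0$ gives
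\[
Z'(\tau)=\sum_{v\in W}\pi_vx'_v(\tau)\le\beta.
\]
Integration yields $Z(1)\le\beta$, a contradiction.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\emph{Initial flow.} Shortcut each flow path at the last of its vertices that is entered by an arc from $s$, and then remove directed cycles from the resulting arc flow. This preserves feasibility and optimality. The flow is now acyclic, and the out-neighbours of $s$ receive flow only from $s$. Perform Lines~1 and~2, and delete $s$.

Call the inflow minus the outflow of a copy its \emph{demand}, measured for the initial trees before $s$ is deleted. The demands are nonnegative and sum to $F/e$. The copies of one sensor $v$ have total demand at most $E_v/e\le\rho$. Each copy has outflow at most $ME_v/(ec_v)\le\sigma M$.

\emph{Invariant.} Regard each open tree as one vertex, and merge parallel arcs. We maintain an acyclic flow on the open trees and the free copies such that
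\begin{itemize}
\item no flow enters a tree;
\item the demand of each free copy is nonnegative and never increases;
\item every open tree and every free copy has outflow at most $\sigma M$.
\end{itemize}

\emph{Line 5.} Follow positive arcs from the tree until a copy with positive demand is reached. Subtract flow along this path until an arc or that demand becomes zero, and repeat until the tree sends no flow. The invariant is preserved. The total demand falls by the outflow of the tree. This is at most $\sigma M$, and it is zero unless the tree owns $K$ sensors.

\emph{Line 7.} Follow positive arcs backward from $z$ until a tree is reached. Subtract flow along this path until an arc becomes empty, and repeat until no flow enters $z$. No outflow increases, and the demands of the other free copies are unchanged. Now add $z$ to $B$. If $\langle B,z\rangle$ was the only positive arc leaving $B$, the new outflow of $B$ is the outflow of $z$, which is at most $\sigma M$. If it was the only positive arc entering $z$, then $B$ loses the inflow of $z$ and gains the outflow of $z$, so its outflow does not increase. Since $z$ is entered by an arc from $B$, the tree still satisfies the connectivity constraint. It gains at most one owned sensor, so by Line~4 it never owns more than $K$.

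\emph{Line 9.} This is the sawtooth step of~\cite{chen}. Here every open tree has at least two positive outgoing arcs, and the head of each such arc has at least two positive incoming arcs. Start at an open tree and walk along positive arcs, never using the same arc twice in succession. Leave each tree forward along an outgoing arc, and leave each free copy backward along an incoming arc. The walk can always continue, since a free copy with positive outflow also has positive inflow.

The first repeated vertex closes a cycle, which contains at least one backward arc. Increase the flow on its forward arcs and decrease it on its backward arcs by the same amount, until an arc becomes empty. This preserves inflow minus outflow at every vertex, so the demands and the outflows of the trees are unchanged. Every forward arc leaves a tree, so no free copy gains outflow. No new positive arc appears, so the flow stays acyclic.

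\emph{Running time.} The graph $\mathcal G'$ has at most $\rho N$ copies. Line~5 closes a tree, Line~7 removes a free copy, and Line~9 empties an arc. No step increases the number of positive arcs, so there are polynomially many steps. All flow values are integer multiples of the reciprocal of a common denominator of the initial values, so their bit lengths are polynomial.

\emph{Accounting.} At the end there is no source, so all remaining demands are zero. Demand disappears only when a copy joins a tree or when Line~5 is executed. A copy that joins a tree belongs to an owned sensor, so the first way accounts for at most $\rho S$. The second accounts for at most $\sigma Mn_f$. This proves~\eqref{eq:account}.\hfill$\blacksquare$

\section{Proof of the Second Statement of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following case of the main theorem of Guruswami and Lee~\cite{guruswami}. For every integer $\rho\ge2$ and every $\varepsilon_0>0$, there is $\delta>0$ for which it is NP-hard to distinguish two kinds of $2\rho$-uniform hypergraphs, given with a probability measure $\mu$ on the vertices.
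\begin{itemize}
\item YES: the vertices have a $\rho$-coloring in which every hyperedge contains every color.
\item NO: every vertex set of measure at least $\varepsilon_0$ contains at least a $\delta$ fraction of the hyperedges, counted with multiplicity.
\end{itemize}
We compose this instance with itself in a tree. Recursive composition of covering instances was used for a node-cost problem in~\cite{kortsarz}.

\emph{Construction.} Choose $\varepsilon_0\in(0,1/3)$ with $1/(1-3\varepsilon_0)\le1+\varepsilon$. Let the hypergraph have $n$ vertices and $b$ hyperedges. Put
\[
D=\Big\lceil\frac{J}{\delta\varepsilon_0}\Big\rceil,\qquad
L=\Big\lceil\frac{J(D+1)(n+1)}{\varepsilon_0}\Big\rceil,
\]
and $M=Lb^D$. The sink is adjacent to $J$ \emph{junctions} of level $0$. A junction of level $i<D$ is adjacent to $n$ \emph{relays} of its own, one for each vertex. It also has $b$ child junctions of level $i+1$, one for each hyperedge. A child is adjacent to those relays of its parent that correspond to the vertices of its hyperedge. Each junction of level $D$ is adjacent to $L$ \emph{leaves} of its own.

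Relays have battery $\eta$, and junctions and leaves have battery $\rho\eta$. The network has polynomial size because $D$ is a constant. The number of junctions and relays is at most $J(D+1)(n+1)b^D\le\varepsilon_0M$.

\emph{YES case.} Choose a junction of level $0$ and a color. Activate that junction, all junctions and leaves below it, and all relays of that color below it. This profile satisfies the connectivity constraint and contains $M$ leaves. Using each of these $\rho J$ profiles $\eta$ times gives $T_{\max}\ge\rho J\eta$.

\emph{NO case.} Give the price $\mu(u)/(Db^i)$ to the relay for vertex $u$ at a junction of level $i$, and price zero to all other sensors. The prices sum to $J$. We show that every feasible profile has price at least $1-3\varepsilon_0$.

Fix a feasible profile, and let it contain $a_ib^i$ junctions of level $i$. Then $a_0\le J$. At least $(1-\varepsilon_0)M$ leaves are active, and each needs its junction, so $a_D\ge1-\varepsilon_0$.

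Call an active junction of level $i<D$ \emph{thin} if its inactive relays have measure at least $\varepsilon_0$, and let $\theta_ib^i$ be the number of these junctions. A child can be active only if its parent is active and some adjacent relay of the parent is active. So a thin junction has at most $(1-\delta)b$ active children, and
\[
a_{i+1}\le a_i-\delta\theta_i.
\]
It follows that $a_i\ge1-\varepsilon_0$ for all $i$, and that $\sum_{i<D}\theta_i\le J/\delta\le\varepsilon_0D$. The active relays of the active junctions that are not thin therefore have total price at least
\[
\frac{1-\varepsilon_0}{D}\sum_{i<D}(a_i-\theta_i)\ge(1-\varepsilon_0)(1-2\varepsilon_0)\ge1-3\varepsilon_0.
\]
Each relay is active at most $\eta$ times, so the profiles of a schedule have total price at most $J\eta$. Hence $T_{\max}\le J\eta/(1-3\varepsilon_0)\le(1+\varepsilon)J\eta$.\hfill$\blacksquare$

\begin{thebibliography}{99}

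\bibitem{du} R.~Du, L.~Gkatzikis, C.~Fischione, and M.~Xiao, ``On maximizing sensor network lifetime by energy balancing,'' arXiv:1704.08050, 2017.

\bibitem{chang} J.-H.~Chang and L.~Tassiulas, ``Maximum lifetime routing in wireless sensor networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~12, no.~4, 2004.

\bibitem{jarry} A.~Jarry, P.~Leone, O.~Powell, and J.~Rolim, ``An optimal data propagation algorithm for maximizing the lifespan of sensor networks,'' in \emph{Proc. DCOSS}, 2006.

\bibitem{prim} R.~C.~Prim, ``Shortest connection networks and some generalizations,'' \emph{Bell Syst. Tech. J.}, vol.~36, no.~6, 1957.

\bibitem{liang} W.~Liang and Y.~Liu, ``Online data gathering for maximizing network lifetime in sensor networks,'' \emph{IEEE Trans. Mobile Comput.}, vol.~6, no.~1, 2007.

\bibitem{dimakis} A.~Dimakis and J.~Walrand, ``Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits,'' \emph{Adv. Appl. Probab.}, vol.~38, no.~2, 2006.

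\bibitem{joo} C.~Joo, X.~Lin, and N.~B.~Shroff, ``Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~17, no.~4, 2009.

\bibitem{carr} R.~Carr and S.~Vempala, ``Randomized metarounding,'' \emph{Random Struct. Algorithms}, vol.~20, no.~3, 2002.

\bibitem{garg} N.~Garg and J.~K\"onemann, ``Faster and simpler algorithms for multicommodity flow and other fractional packing problems,'' \emph{SIAM J. Comput.}, vol.~37, no.~2, 2007.

\bibitem{moss} A.~Moss and Y.~Rabani, ``Approximation algorithms for constrained node weighted Steiner tree problems,'' \emph{SIAM J. Comput.}, vol.~37, no.~2, 2007.

\bibitem{konemann} J.~K\"onemann, S.~Sadeghian, and L.~Sanit\`a, ``An LMP $O(\log n)$-approximation algorithm for node weighted prize collecting Steiner tree,'' in \emph{Proc. FOCS}, 2013.

\bibitem{ene} A.~Ene, N.~Korula, and A.~Vakilian, ``Connected domatic packings in node-capacitated graphs,'' arXiv:1305.4308, 2013.

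\bibitem{haji} M.~T.~Hajiaghayi, M.~JafariRaviz, A.~Kaviani, and S.~Mohammadkhani, ``Breaking the exponential barrier: The first polynomial-time algorithm for the Gy\H{o}ri--Lov\'asz theorem,'' arXiv:2608.30945, 2026.

\bibitem{chen} J.~Chen, R.~D.~Kleinberg, L.~Lov\'asz, R.~Rajaraman, R.~Sundaram, and A.~Vetta, ``(Almost) tight bounds and existence theorems for single-commodity confluent flows,'' \emph{J. ACM}, vol.~54, no.~4, 2007.

\bibitem{dyer} M.~E.~Dyer and A.~M.~Frieze, ``On the complexity of partitioning graphs into connected subgraphs,'' \emph{Discrete Appl. Math.}, vol.~10, no.~2, 1985.

\bibitem{guruswami} V.~Guruswami and E.~Lee, ``Strong inapproximability results on balanced rainbow-colorable hypergraphs,'' \emph{Combinatorica}, vol.~38, no.~3, 2018; also ECCC TR14-043.

\bibitem{kortsarz} G.~Kortsarz and Z.~Nutov, ``Approximating some network design problems with node costs,'' \emph{Theoret. Comput. Sci.}, vol.~412, no.~35, 2011.

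\end{thebibliography}
\end{document}
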